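# A SHORT PROOF OF THE CONTROLLABILITY OF REDUCED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Birtea, Puta, and Ratiu, a reduced Hamiltonian control system satisfying the Lie algebra rank condition is controllable if the momentum map is proper, or if the group is compact and the reduced drift has a continuous proper first integral. We give a short direct proof, based on the flux out of a reachable set. The convex hull of the control set is assumed to be a neighborhood of the origin, and an example shows that this is necessary.

## 1. Introduction

Let a Lie group $G$ act freely, properly, and symplectically on a connected symplectic manifold $(M,\omega)$, with momentum map $J:M\to\mathfrak g^*$. An invariant Hamiltonian $H$ and invariant vector fields $g_1,\dots,g_m$ define a control system

$$\dot x=X_H(x)+\sum_{i=1}^m u_i\,g_i(x),\qquad u(t)\in B\subset\mathbb R^m, \tag{1.1}$$

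which descends to a reduced system on $M/G$,

$$\dot{\widetilde x}=X_{\widetilde H}(\widetilde x)+\sum_{i=1}^m u_i\,\widetilde g_i(\widetilde x). \tag{1.2}$$

Birtea, Puta, and Ratiu [2, Theorem 3.9] proved that the Lie algebra rank condition (LARC) makes (1.2) controllable under either of the following hypotheses:

(a) $J$ is proper;

(b) $G$ is compact, and some continuous proper function $V:M/G\to\mathbb R$ is constant along the trajectories of $X_{\widetilde H}$.

Our purpose is to give a simpler proof of this theorem. We assume throughout that

$$0\in\operatorname{int}\operatorname{conv}B. \tag{1.3}$$

In [2] the set $B$ is only said to be bounded, but some further condition is implicit, as the case $B=\{0\}$ shows (compare [15]). Condition (1.3) is the classical one (see [6]). It loses nothing, since the theorem fails for every $B$ that violates it (Example 1).

The proof in [2], which builds on Manikonda and Krishnaprasad [14], uses point and orbit reduction to study the symplectic leaves of $M/G$, and applies Poincaré recurrence on each leaf (see also [3]). It then quotes the criterion of Lian, Wang, and Fu [12], going back to Lobry [13] and Bonnard [4], that a recurrent drift and (LARC) imply controllability. The usual proof of that criterion [1], [10] has four parts:

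1. The reversed drift is approximated by means of recurrence.
2. Convex combinations of vector fields are approximated by fast switching.
3. The Chow–Rashevskii theorem is applied to the enlarged system.
4. Krener's lemma [11] turns approximate controllability into exact controllability.

Hairer [8] found a different argument for divergence-free systems on Euclidean space with unbounded additive controls and a stronger rank condition. It relies on Hörmander's theorem, the ergodic theorem, and the Stroock–Varadhan support theorem.

Of all these ingredients we keep only Krener's lemma, whose short proof is included. We use no symplectic leaves and approximate no trajectories. Instead we consider the flux of a vector field out of the reachable set, defined in a weak sense. It is nonpositive for the admissible fields, and conservation of volume makes it zero for the drift. Being linear in the vector field, it is then zero for the control fields, and a one-line identity extends this to all Lie brackets. Hence the reachable set has full measure. The only outside results needed are the theorems of Liouville and Noether and basic calculus and measure theory on manifolds.

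Several ideas in this argument have appeared before. A proper first integral is used in [8] to make an invariant volume finite. Burago, Ivanov, and Novikov [5] use the flux through the boundary of a reachable set for fully actuated systems with incompressible drift, and distributional inequalities for constant controls appear in that problem in [16]. Elamvazhuthi [7, Theorem 3.2] weakly differentiates the indicator of a reachable set of a driftless system, and obtains approximate controllability from injectivity of the sub-Laplacian. It is standard that the vector fields annihilating a distribution form a Lie algebra; see Hu [9] for a recent use. Our contribution is to combine these ideas into a direct proof of exact controllability for systems with drift under (LARC).

## 2. Reduction of the Liouville measure

Manifolds are Hausdorff and second countable, and vector fields are smooth. The terms *null* and *almost everywhere* refer to Lebesgue measure in charts. A Borel measure is *equivalent to Lebesgue measure* if it vanishes exactly on the null Borel sets.

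In the setting of the introduction, $M/G$ is a connected manifold and the projection $\pi:M\to M/G$ is a surjective submersion, which is proper if $G$ is compact. The reduced Hamiltonian is defined by $H=\widetilde H\circ\pi$, and $X_H$ projects to $X_{\widetilde H}$. The flow of $X_H$ preserves $J$ (Noether's theorem) and the measure $\lambda$ defined by the top power of $\omega$ (Liouville's theorem). This is all the symplectic geometry we need.

**Proposition 2.1.** *Under (a) or (b), the vector field $X_{\widetilde H}$ is complete, and its flow preserves a finite measure $\nu$ equivalent to Lebesgue measure.*

*Proof.* Put $W=\|J\|$ in case (a), for any norm on $\mathfrak g^*$, and $W=|V\circ\pi|$ in case (b). In both cases $W$ is a continuous proper first integral of $X_H$. The sets $K_k=\{W\le k\}$, $k\in\mathbb N$, are therefore compact and invariant, and they cover $M$. So $X_H$ has a complete flow $\Phi_t$, which projects to a complete flow $\varphi_t$ of $X_{\widetilde H}$.

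Choose $c_k>0$ with $\sum_k c_k\lambda(K_k)<\infty$, and define a finite measure on $M/G$ by

$$\nu(E)=\sum_k c_k\,\lambda\big(K_k\cap\pi^{-1}(E)\big).$$

It is invariant because $\Phi_t$ preserves $\lambda$ and maps $K_k\cap\pi^{-1}(E)$ onto $K_k\cap\pi^{-1}(\varphi_t(E))$. Moreover, $\nu(E)=0$ if and only if $\pi^{-1}(E)$ is null. Since $\pi$ is onto and is locally a coordinate projection, Fubini's theorem shows that this holds if and only if $E$ is null. □

## 3. Controllability and flux

On a connected $d$-dimensional manifold $N$, consider the system

$$\dot x=f_u(x):=f(x)+\sum_{i=1}^m u_i\,g_i(x),\qquad u\in B. \tag{3.1}$$

The fields $f_u$ need not be complete. Condition (1.3) enters only through the following consequence: for some $\varepsilon>0$,

$$f\ \text{ and }\ f\pm\varepsilon g_i\quad(1\le i\le m)\quad\text{are convex combinations of the } f_u,\ u\in B. \tag{3.2}$$

**Definition 3.1.** Let $\mathcal L$ be the Lie algebra generated by $f,g_1,\dots,g_m$. We say that (LARC) holds if the values of the fields of $\mathcal L$ span every tangent space of $N$.

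**Definition 3.2.** The *reachable set* $R(x)$ consists of $x$ and the endpoints of the forward trajectories of (3.1) that start at $x$ and have piecewise constant controls. We call (3.1) *controllable* if $R(x)=N$ for all $x$.

This implies controllability by measurable controls, which is the notion used in [2]. The next lemma and its argument are due to Krener [11].

**Lemma 3.3.** *Under (1.3) and (LARC), every $R(x)$ has nonempty interior.*

*Proof.* Among the nonempty embedded submanifolds of $N$ contained in $R(x)$, of which $\{x\}$ is one, choose $S$ of largest dimension. Suppose that $f_u(p)\notin T_pS$ for some $u\in B$ and $p\in S$, and let $\theta_t$ be the local flow of $f_u$. Then $(t,q)\mapsto\theta_t(q)$, with $q\in S$, is an immersion at $(0,p)$. So it embeds $(0,\delta)\times S'$ for some $\delta>0$ and some open neighborhood $S'$ of $p$ in $S$. The image lies in $R(x)$, contrary to the choice of $S$.

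Thus every $f_u$, $u\in B$, is tangent to $S$. By (3.2), so are $f$ and the $g_i$, and hence all fields of $\mathcal L$. By (LARC), $S$ is open. □

**Theorem 3.4.** *Assume (1.3) and (LARC). If $f$ has a complete flow $\varphi_t$ preserving a finite measure $\nu$ equivalent to Lebesgue measure, then (3.1) is controllable.*

*Proof.* Fix $x\in N$ and let $A$ be the interior of $R(x)$. It is nonempty by Lemma 3.3. Since local flows are open maps, no forward trajectory of a field $f_u$, $u\in B$, leaves $A$. We first show that $N\setminus A$ is null.

Let $\alpha$ range over the smooth compactly supported densities on $N$. (If $N$ is oriented, these are just $d$-forms.) In a chart, $\alpha=\psi\,dx$, and its Lie derivative along a vector field $X$ is $L_X\alpha=\operatorname{div}(\psi X)\,dx$. Define the *flux*

$$F_X(\alpha)=\int_A L_X\alpha .$$

The name comes from the divergence theorem, but no regularity of $\partial A$ is needed. The flux is linear in $X$ and in $\alpha$. For smooth functions $h$, the identities $L_{hX}\alpha=L_X(h\alpha)$ and $L_{[X,Y]}=L_XL_Y-L_YL_X$ give

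$$F_{hX}(\alpha)=F_X(h\alpha),\qquad F_{[X,Y]}(\alpha)=F_X(L_Y\alpha)-F_Y(L_X\alpha). \tag{3.3}$$

If $X$ has a complete flow $\theta_t$, then changing variables and differentiating under the integral gives

$$\frac{d}{dt}\int_{\theta_t(A)}\alpha=\frac{d}{dt}\int_A\theta_t^*\alpha=F_X(\theta_t^*\alpha). \tag{3.4}$$

Write $F_X\le0$ if $F_X(\alpha)\le 0$ for all $\alpha\ge0$.

*Step 1: $F_f\le0$ and $F_f\pm\varepsilon F_{g_i}\le0$.* Let $u\in B$ and $\alpha\ge0$. Choose a smooth compactly supported $h\ge0$ with $h\alpha=\alpha$. The field $hf_u$ is complete and its forward orbits lie in those of $f_u$, so its flow satisfies $\theta_t(A)\subset A$ for $t\ge0$. By (3.3), and by (3.4) at $t=0$, we get $F_{f_u}(\alpha)=F_{hf_u}(\alpha)\le0$. The claim follows from (3.2) and linearity.

*Step 2: $F_f=F_{g_i}=0$.* Let $t\ge0$. Since $F_f\le0$, formula (3.4) gives $\int_{\varphi_t(A)}\alpha\le\int_A\alpha$ for every $\alpha\ge0$. Hence $\mathbf 1_{\varphi_t(A)}\le\mathbf 1_A$ almost everywhere. These two functions have the same finite $\nu$-integral, so they are equal almost everywhere. Thus $\int_{\varphi_t(A)}\alpha$ is constant in $t\ge 0$ for every $\alpha$, and (3.4) gives $F_f=0$.

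Step 1 now reads $\pm F_{g_i}\le0$. Every $\alpha$ is a difference of two nonnegative smooth compactly supported densities, so $F_{g_i}=0$.

*Step 3: $N\setminus A$ is null.* By Step 2 and (3.3), $F_Y=0$ for all $Y\in\mathcal L$. By (LARC), each point lies in a coordinate ball $U$ on which some $Y_1,\dots,Y_d\in\mathcal L$ form a frame. Write $\partial_j=\sum_k h_{jk}Y_k$ on $U$. For $\psi\in C_c^\infty(U)$,

$$\int_U\mathbf 1_A\,\partial_j\psi\,dx=\sum_kF_{Y_k}(h_{jk}\psi\,dx)=0 .$$

So $\mathbf 1_A$ has zero weak gradient on $U$, and is therefore almost everywhere constant there. As $N$ is connected, the constant is the same for all such balls. It equals $1$ because $A$ is open and nonempty.

Finally, let $y\in N$. Lemma 3.3, applied to the reversed system $\dot x=-f_u(x)$, gives a nonempty open set of points from which $y$ can be reached. This set is not null, so it meets $A\subset R(x)$. Therefore $y\in R(x)$. □

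We can now prove the theorem of Birtea, Puta, and Ratiu.

**Theorem 3.5.** *Let $G$ act freely, properly, and symplectically on a connected symplectic manifold $(M,\omega)$, with momentum map $J$, and let $H$ be a smooth $G$-invariant function. Assume that $B$ satisfies (1.3) and that the reduced system (1.2) satisfies (LARC). Then (1.2) is controllable in each of the following cases:*

*(a) $J$ is proper;*

*(b) $G$ is compact and $X_{\widetilde H}$ has a continuous proper first integral $V:M/G\to\mathbb R$.*

*Proof.* By Proposition 2.1, Theorem 3.4 applies to $N=M/G$ and $f=X_{\widetilde H}$. □

**Remark 3.6.** The proof uses neither equivariance of $J$ nor boundedness of $B$. As in [2, Remark 3.10], the $\widetilde g_i$ may be any vector fields on $M/G$.

**Remark 3.7.** Under (a) or (b), the measure $\sum_kc_k\lambda|_{K_k}$ on $M$ is finite, invariant under the flow of $X_H$, and equivalent to Lebesgue measure. Given (1.3), Theorem 3.4 therefore also shows that the unreduced system (1.1) is controllable whenever it satisfies (LARC) on $M$.

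## 4. Examples

The first example shows that (1.3) cannot be weakened. The second applies the theorem with a finite control set.

**Example 1.** Let $B\subset\mathbb R^m$ be a nonempty set violating (1.3). By convex separation, there is $v\ne0$ with $v\cdot u\ge0$ for all $u\in B$. Let $G=\mathbb T^m$ act by translations on $M=T^*\mathbb T^m$, with coordinates $(q,p)$, and take $H=0$ and $g_i=\partial/\partial p_i$. Both (a) and (b) hold, with $J(q,p)=p$ and $V(p)=|p|^2$. The reduced system is $\dot p=u$ on $\mathbb R^m$, which satisfies (LARC). It is not controllable, because $v\cdot p$ never decreases.

**Example 2.** For the two coupled planar rigid bodies of [2, Example 3], one has $G=S^1$ and $M/G=S^1\times\mathbb R^2$, with joint angle $\theta$ and momenta $\mu=(\mu_1,\mu_2)$. The reduced Hamiltonian is $\widetilde H=\frac12\,\mu\cdot Q(\theta)\mu$, where $Q(\theta)$ is a symmetric positive definite matrix depending smoothly on $\theta$. With one torque acting on each body, the equations are

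$$\dot\theta=\frac{\partial\widetilde H}{\partial\mu_2}-\frac{\partial\widetilde H}{\partial\mu_1},\qquad
\dot\mu_1=\frac{\partial\widetilde H}{\partial\theta}+u_1,\qquad
\dot\mu_2=-\frac{\partial\widetilde H}{\partial\theta}+u_2 .$$

Compactness of $S^1$ gives $\widetilde H\ge c|\mu|^2$ for some $c>0$, so (b) holds with $V=\widetilde H$. The $\theta$-components of the brackets $[\partial/\partial\mu_i,X_{\widetilde H}]$, $i=1,2$, are the entries of the nonzero vector $Q(\theta)(-1,1)^T$. Hence (LARC) holds. By Theorem 3.5, the system is controllable using only the three control values $(1,0)$, $(0,1)$, and $(-1,-1)$.
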